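# A SUPERQUADRATIC LOWER BOUND FOR GENERIC SHORTEST DISTANCES ON SPARSE GRAPHS, TIGHT FOR COMMUTATIVE IDEMPOTENT CLOSED SEMIRINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A shortest-distance algorithm is generic if it handles weights only through semiring operations and equality tests. We prove that a generic single-source algorithm for closed semirings needs $n^{19/13}m^{10/13}$ operations, up to polylogarithmic factors, on some graphs with $n$ vertices and $m$ edges, for all $n\le m\le n^2$. For graphs of bounded degree this is $n^{29/13}$, so the $O(mn)$ bound of Bellman-Ford does not extend to closed semirings. The lower bound also holds for straight-line programs using sum, product and closure over the non-negative reals. For commutative idempotent closed semirings we match it, up to polylogarithmic factors, even for all pairs of vertices. The same two bounds hold for $(\min,+)$ programs computing all-pairs distances when negative edges are allowed and negative cycles are not.

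*Keywords:* Closed semirings, shortest-distance problems, sparse graphs, lower bounds, tropical circuits

## Introduction

The shortest distance between two vertices of a graph weighted over a semiring is the sum of the weights of all paths joining them. Over any closed semiring, the algorithms of Floyd-Warshall and Gauss-Jordan find all these distances with $O(n^3)$ operations [1, 13]. Aho, Hopcroft and Ullman observed that the single-source problem had no comparable general treatment [1, p. 207].

Mohri gave such a treatment for $k$-closed semirings, where every closure is a finite sum [16]. The speed of convergence in that setting is studied in [7, 5]. For $k=0$, Bellman-Ford takes $O(mn)$ operations [4]. Important closed semirings are not $k$-closed, however, among them the non-negative reals. For these, Mohri found the cubic algorithms too slow on large sparse graphs and turned to an approximation [16, Section 3.2]. This raises the question of how far an exact generic algorithm can exploit sparsity.

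We prove that it cannot reach the Bellman-Ford bound. Up to polylogarithmic factors,
$$F(n,m)=n^{19/13}m^{10/13}=mn\,(n^2/m)^{3/13}$$
operations are necessary. For commutative idempotent closed semirings they are also sufficient, even for all pairs. Within that class, one source is therefore as hard as all sources, at every density.

Cubic lower bounds for all pairs in dense graphs go back to Kerr [12]. Jerrum and Snir [8] and Jukna [10] developed the analysis of semiring programs through the monomials they produce, which we also use. Mahr gave lower bounds that depend on the graph [15]. Other bounds concern restricted algorithms: elimination orderings [14], branching programs [11], and fixed sequences of relaxations [3]. From the last of these we take the idea that a random path must wait for each of its edges to be processed.

Sampling intermediate vertices is a standard way of shortening paths [18, 20]. Its usual analysis relies on only one path per pair being relevant, whereas a generic algorithm must account for every path. We know of no published superquadratic lower bound for unrestricted generic algorithms on graphs with $O(n)$ edges.

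Section 1 defines the model and Section 2 states the results. Section 3 proves the lower bound. Section 4 solves a scheduling problem for two tokens, and Section 5 derives the matching algorithm from its solution.

## 1. Semirings and Programs

**Definition 1** *A semiring $(\mathbb K,\oplus,\otimes,\overline0,\overline1)$ is* closed *if countable sums are defined and obey associativity, commutativity and distributivity. The* closure *of $a$ is $a^*=\bigoplus_{i\ge0}a^i$. A closed semiring is* idempotent *if every non-empty countable sum of copies of $a$ equals $a$, and* commutative *if $\otimes$ is commutative.*

As in [2], idempotence applies to infinite sums. In an idempotent semiring we write $a\preceq b$ when $a\oplus b=b$. A sum is then the least upper bound of its terms.

Three closed semirings will be used:

- the *real semiring* $([0,\infty],+,\times,0,1)$;
- the *closed tropical semiring* $(\mathbb R\cup\{\pm\infty\},\min,+,\infty,0)$;
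- for a finite set $E$, the semiring $\mathcal P(\mathbb N^E)$ of subsets of $\mathbb N^E$ under union and sumset.

The last two are commutative and idempotent.

Let $G=(Q,E,w)$ be a weighted directed graph. A *path* may repeat vertices, and a *simple* path may not. The weight $w[\pi]$ of a path is the product of its edge weights. The *shortest distance* $\delta(p,q)$ is the sum of $w[\pi]$ over all paths from $p$ to $q$, also when $p=q$.

**Definition 2** *A* program *is a sequence of gates, some of which are outputs. Each gate is an edge weight, a constant, or the result of applying $\oplus$, $\otimes$ or closure to earlier gates. A* generic algorithm *obtains semiring elements only from the edge weights, $\overline0$ and $\overline1$ by these operations. It may test elements for equality and carry out any other computation. Only semiring operations are counted.*

The operations performed in one run of a generic algorithm form a program.

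## 2. Statement of the Bounds

Throughout, $n$ is sufficiently large and $n\le m\le n^2$.

**Theorem 1** *There is a graph with at most $n$ vertices, at most $m$ edges and degrees $O(m/n)$, with a source $s$, on which each of the following needs $F(n,m)/\log^{O(1)}n$ products:*

1. *a generic algorithm that computes $\delta(s,q)$ for all $q$ over every commutative idempotent closed semiring;*
2. *a program over the real semiring that computes $\delta(s,q)$ for all $q$ and all weights, exactly or within a finite factor independent of the weights;*
3. *a program over the closed tropical semiring that computes $\delta(s,q)$ for all $q$ and all weights;*
4. *a $(\min,+)$ program that computes $\delta(p,q)$ for all pairs and all weights in $\mathbb R\cup\{\infty\}$ without negative cycles.*

Case 1 applies in particular to any generic algorithm that works over all closed semirings.

**Theorem 2** *For every graph with $n$ vertices and at most $m$ edges, there is a program with $O(F(n,m)\log^6n)$ gates and constants $\overline0,\overline1$ that computes all $\delta(p,q)$ over every commutative idempotent closed semiring. The problem in case 4 of Theorem 1 has a $(\min,+)$ program with $O(F(n,m)\log^5n)$ gates.*

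The restriction to semiring operations matters. With subtraction and division, a nonsingular sparse linear system can be solved in $O(mn)$ field operations [19]. With subtraction and comparisons, case 4 takes $O(mn\log n)$ steps [9].

Informally, the exponent comes from two ways of lengthening a path. A program can add an edge at one end. With $mn\ell$ such operations, working at the two ends alternately, it can build all simple paths of length about $L=\ell^{5/3}$, and no more. It can also join two long paths. To have a join available along every path of length $L$ takes about $n^3/L^2$ operations. The two costs balance when $\ell=(n^2/m)^{3/13}$.

## 3. Lower Bound

### 3.1. Monomials and Boundaries

A *monomial* is a vector $f\in\mathbb N^E$. Its *boundary* $\partial f\in\mathbb Z^Q$ gives, at each vertex, the total value of $f$ on entering edges minus that on leaving edges.

The *support* of a gate is its value in $\mathcal P(\mathbb N^E)$ under the following substitution. The weight of $e$ becomes the singleton of the unit vector of $e$, the constant $\overline0$ becomes $\emptyset$, and every other constant becomes $\{0\}$.

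Each monomial in a support has a *derivation*, a finite tree whose nodes are labelled by gates and monomials. A sum node has one child, a product node has two, and a closure node has any finite number. The monomial of an inner node is the vector sum of those of its children. A gate is *live* if it occurs in a derivation at an output.

**Definition 3** *A program is* admissible *if*

- *(a) the monomials in the support of any one output have the same boundary;*
- *(b) for every simple cycle $\gamma$ of even length $L$, some derivation at an output has a node whose monomial uses only edges of $\gamma$ and is positive on $L/2$ consecutive edges.*

**Lemma 1** *Under (a), all monomials in the support of a live gate have the same boundary. For a live closure gate and its argument, this boundary is zero.*

*Proof.* In a derivation at an output, the subtree at a gate can be replaced by any other derivation at that gate. By (a), the boundary does not change. The support of a closure gate contains $0$ and the support of its argument. □

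**Lemma 2** *On a strongly connected graph, the programs in cases 2–4 of Theorem 1 are admissible. So is any correct run of an algorithm of case 1 over $\mathcal P(\mathbb N^E)$ with unit vectors as weights.*

*Proof.* In case 1, the support of the output for $q$ consists of the monomials of the paths from $s$ to $q$, which gives (a).

In the other cases, expand each output as a power series in the weights. In these semirings, sums and products of non-zero elements are non-zero. The monomials with non-zero coefficient therefore form the support. Let $f$ be one of them, for the output $\delta(p,q)$, and let $\varphi\in\mathbb R^Q$.

- Over the reals, give each edge $(u,v)$ the weight $\varepsilon2^{\varphi(v)-\varphi(u)}$, with $\varepsilon$ small. The distance is a finite constant times $2^{\varphi(q)-\varphi(p)}$. The term of $f$ is a positive constant times $2^{\langle\varphi,\partial f\rangle}$.
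- In the tropical cases, use the weight $\varphi(v)-\varphi(u)$. The distance is $\varphi(q)-\varphi(p)$. The term of $f$ is a constant plus $\langle\varphi,\partial f\rangle$.

Correctness for all $\varphi$ forces $\langle\varphi,\partial f\rangle=\varphi(q)-\varphi(p)$, and it forces the coefficient of $f$ to be finite. This proves (a).

For (b) in case 4, give weight $0$ to a path of $L/2$ edges of $\gamma$ and weight $\infty$ to all other edges. The output for the endpoints has a monomial using only this path. By its boundary, that monomial is the path itself.

In cases 1–3, let $\pi$ be a simple path from $s$ that meets $\gamma$ only in its last vertex $q$. The output for $q$ has infinitely many monomials using only edges of $\pi$ and $\gamma$. In case 1 this is immediate. In cases 2 and 3, give weight $\overline1$ to the edges of $\pi$ and $\overline0$ to those outside $\pi$ and $\gamma$. The real distance is unbounded as the weights on $\gamma$ tend to $1$, and the tropical distance is $-\infty$ when they are negative. Finitely many terms can do neither.

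Without non-zero monomials below closure nodes, a program derives only finitely many monomials. Hence, in a derivation of one of the monomials above, a child of a closure node has a non-zero monomial. Its boundary is zero by Lemma 1, so it is a positive multiple of $\gamma$. □

### 3.2. A Random Cycle

For $1\le\rho\le d$, let $G_{d,\rho}$ be the de Bruijn graph on $\{0,1\}^d$ with an edge from $u$ to $v$ when the last $d-\rho$ bits of $u$ are the first $d-\rho$ bits of $v$. It is strongly connected, with $n=2^d$ vertices and $m=2^{d+\rho}$ edges. Put $\lambda=d^8$.

**Proposition 1** *Let $d$ be sufficiently large, and let $c$ be a positive integer with $c^{13}\le n^2/(m\lambda^{34})$. Every admissible program for $G_{d,\rho}$ has more than $c^3mn/(128d^3)$ product gates.*

The proof takes the rest of this section. Assume that an admissible program has at most this many product gates, and set
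$$\kappa=\lambda^{-4},\qquad T=c^2,\qquad\theta=\lambda^{14}c^3,\qquad L=100\,T\theta .$$

For a live product gate $g$, let $Z(g)$ be the set of vertices at which the boundary of either argument is non-zero. Fix a subset $Z'(g)$ of size $\min(|Z(g)|,4d)$. An *entry* is a tuple $(g,a,y,z)$ with $a,y,z\in Z'(g)$, and $a$ is its *anchor*. The number $N$ of entries is at most $c^3mn/2$.

A *time interval* is a set of consecutive live product gates, in the order of the program. For a time interval $I$ and a vertex $a$, define
$$\operatorname{load}(a,I)=\frac{\#\{\text{entries in } I \text{ with anchor } a\}}m,\qquad \nu(I)=\frac1n\sum_a\operatorname{load}(a,I).$$
The whole program has $\nu\le c^3/2$, and a single gate has $\nu\le\kappa/2$. We can therefore split the program into *periods* $I_1,\dots,I_T$ with $\nu\le c$. We split each period into at most $2c\lambda^4$ *ticks* with $\nu\le\kappa$.

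Choose independent uniform *symbols* $\xi_i\in\{0,1\}^\rho$ for the positions $i\in\mathbb Z/L\mathbb Z$. Let $v_i$ be the first $d$ bits of $\xi_i\xi_{i+1}\cdots$. These vertices form a closed path $\gamma$. Two positions are *far* if their cyclic distance is at least $d$.

Each $v_i$ is uniform and depends on at most $d$ symbols. Far positions depend on disjoint sets of symbols. For $i\ne j$ and any vertices $y,z$,
$$\Pr[v_i=v_j]=1/n,\qquad\Pr[v_i=y,\ v_j=z]\le1/m.\tag{1}$$
Indeed, the first event determines each bit of the later string from an earlier bit, and the second fixes at least $d+\rho$ bits.

Cut the positions into *stretches* of length $\theta$. To stretch number $y$ assign the periods numbered $1+(y\bmod T)$ and $T-(y\bmod T)$. The following events are *bad*:

- $v_i=v_j$, for two distinct positions;
- some entry has the form $(g,v_i,v_j,v_k)$, for three pairwise far positions;
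- the load of $v_i$ over the whole program exceeds $\lambda^5c^3$;
- the load of $v_i$ in a period assigned to its stretch exceeds $\lambda^5c$.

We use the local lemma in the following form [6]. Suppose that events $B$, determined by independent variables, have numbers $x_B\in[0,1)$ with $\Pr[B]\le x_B\prod(1-x_{B'})$, the product being over the other events $B'$ that share a variable with $B$. Then with positive probability none of them occurs. Moreover, conditioning on this multiplies the probability of any event $C$ by at most $\prod(1-x_B)^{-1}$, over the $B$ that share a variable with $C$.

**Lemma 3** *With positive probability no bad event occurs. Conditioning on this multiplies the expectation of any non-negative function of $k$ symbols by at most $e^{\kappa k}$.*

*Proof.* Our parameters give $L/n\le\lambda^{-5}$ and $L^2N/n^3\le\lambda^{-5}$. By (1) and Markov's inequality, the probabilities of the bad events that depend on a given symbol sum to at most
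$$d\,(L/n+3L^2N/n^3+3\lambda^{-5})\le7d\lambda^{-5}\le\kappa/4.$$
Take $x_B=2\Pr[B]$. A bad event depends on at most $3d$ symbols, so the numbers of its neighbours sum to at most $3d\kappa/2\le1/2$. The local lemma applies. For the second claim, apply it to each assignment of the $k$ symbols and use $(1-x)^{-1}\le e^{2x}$. □

### 3.3. Sweeps

A sweep records the growth of an arc of $\gamma$ in small moves.

**Definition 4** *A* sweep *is a sequence of integer pairs $(p_0,q_0),\dots,(p_k,q_k)$ with $d\le q_j-p_j\le L/2$, together with live product gates $g_1,\dots,g_k$ in increasing order, such that for each $j\ge1$*
$$0\le p_{j-1}-p_j<d,\qquad0\le q_j-q_{j-1}<d,\qquad v_{p_{j-1}},v_{p_j},v_{q_{j-1}},v_{q_j}\in Z'(g_j).$$
*Its two ends have* ranges *$[p_k,p_0]$ and $[q_0,q_k]$. They* travel *the distances $p_0-p_k$ and $q_k-q_0$.*

A contiguous part of a sweep is a sweep. We write $|A|$ for the number of positions in an interval $A$.

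**Lemma 4** *If no bad event occurs, there is a sweep in which one end travels at least $L/28$.*

*Proof.* The cycle $\gamma$ is simple, so condition (b) supplies a derivation using only its edges. If $g$ is a product gate in this derivation, $Z(g)$ lies on $\gamma$. The set $Z'(g)$ has no three pairwise far positions, so it is covered by two intervals of $2d-1$ positions. Hence $|Z'(g)|<4d$ and $Z'(g)=Z(g)$.

A *run* of a monomial is a maximal arc on which it is positive. If a run is not the whole cycle, the boundary is non-zero at both of its endpoints.

Take a lowest node with a run of at least $L/2$ edges. It is neither a leaf nor a sum node. It is not a closure node either, since one of its children would be a positive multiple of $\gamma$. So it is a product node, with some gate $g$. Removing the two intervals that cover $Z(g)$ leaves a piece of the run with at least $L/7$ edges. Both factors are constant on this piece, so one of them has a run of length in $[L/7,L/2)$.

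We descend from that child. Suppose that the current node has a run $[p,q]$ of length in $[L/14,L/2)$. It is not a leaf, and its boundary is non-zero, so it is not a closure node. At a sum node we pass to the child.

At a product node with gate $g$, both $v_p$ and $v_q$ lie in $Z(g)$. Hence no position of $[p+d,q-d]$ does, and both factors are constant between $p+d-1$ and $q-d+1$. One factor is positive there. Its run $[p',q']$ satisfies $p\le p'<p+d$ and $q-d<q'\le q$, and $v_{p'},v_{q'}\in Z(g)$. We pass to that factor.

Stop when the length falls below $L/14$. Read in reverse, the runs form a sweep whose ends together travel at least $L/14$. □

**Lemma 5** *There is an outcome without bad events in which the following hold for every time interval $I$ and integer $h\in[1,n]$.*

1. *Every interval $A$ of at most $L/2$ positions satisfies*
$$\sum_{i\in A}\min(\operatorname{load}(v_i,I),h)\le d^3\,(h+|A|\nu(I)).\tag{2}$$
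2. *Suppose that a sweep has its gates in $I$, that one end has range $A$, and that $\operatorname{load}(v_i,I)\le h$ for all $i\in A$. Then the other end travels at most*
$$\lambda\,\big(h+|A|(\nu(I)+\kappa)\big).\tag{3}$$

*Proof.* We condition on the absence of bad events.

Put $y_i=\min(\operatorname{load}(v_i,I),h)/h$, and let $A'$ be a residue class of $A$ modulo $d$. Before conditioning, the $y_i$ with $i\in A'$ are independent, with means at most $\nu(I)/h$. Use $2^y\le1+y$ on $[0,1]$, expand the product, and apply Lemma 3 to each term. Since $e^{\kappa d}\le2$,
$$\mathbb E\,2^{\sum_{A'}y_i}\le\mathbb E\prod_{i\in A'}(1+y_i)\le\exp(2|A'|\nu(I)/h).$$
Thus $\sum_{A'}y_i$ exceeds $3|A'|\nu(I)/h+20d$ with probability at most $n^{-20}$. There are at most $n^{10}$ choices of $A'$, $I$ and $h$. Summing over the $d$ classes gives (2) with probability $1-o(1)$.

Write $\operatorname{load}(A,I)=\sum_{i\in A}\operatorname{load}(v_i,I)$. We claim that, with probability $1-o(1)$, the distance $r$ travelled by the other end always satisfies
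$$r\le d^4\,(1+\operatorname{load}(A,I)+\kappa|A|).\tag{4}$$
Together with (2), this gives (3).

Fix $A$, $I$, and the range and direction of the other end. We may assume $r\ge d^4$ and $\kappa|A|\le r/d^4$. Select the first non-zero move of that end. Then repeatedly select the first non-zero move that starts at least $d$ positions beyond the end of the last selected one. A gap and a move together span less than $3d$, so we can select $R=\lceil r/(4d)\rceil$ moves. Their positions can be chosen in at most $d^{2R}$ ways.

A selected move from $j$ to $j'$ gives an entry $(g,v_i,v_j,v_{j'})$ with $g\in I$ and $i\in A$. These entries have increasing gates, so their set determines their order.

Work first without conditioning, and fix the symbols used by $A$. They are disjoint from those used by the other range. If (4) fails, at most $mr/d^4$ entries in $I$ have an anchor $v_i$ with $i\in A$. The selected pairs $(v_j,v_{j'})$ are independent. By (1), the probability that there are so few entries and that $R$ of them match such a selection is at most
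$$d^{2R}\,\frac{(mr/d^4)^R}{R!}\,m^{-R}\le(4e/d)^R.$$
This event depends on at most $|A|+3r$ symbols, so conditioning multiplies its probability by at most $e^R$. Since $R\ge d^3/4$, a union bound over the $n^{O(1)}$ choices proves (4). □

Fix an outcome as in Lemma 5. Each stretch now acts as a barrier during the periods assigned to it.

**Lemma 6** *Suppose that one end of a sweep stays in a single stretch, and that all its gates lie in one period assigned to that stretch. Then that end travels less than $\theta-2d$.*

*Proof.* By symmetry, let it be the right end. Put $h=\lambda^5c$ and $b=\lambda^3h$. In this period, every position of the stretch has load at most $h$.

We first show that the left end travels less than $b$ in each tick $J$. Suppose not, and consider the first $b$ positions of its range in $J$. By (2) with $b$ in place of $h$, at most $2d^3$ of them have load greater than $b$ in $J$. Some interval of at least $b/(3d^3)$ positions contains none of these. There is thus a part of the sweep in which the left end stays in that interval and travels at least $b/\lambda$.

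In this part, (3) shows that the right end travels at most $\lambda(b+2\kappa b)\le2\lambda b$. Apply (3) again, now with $A$ the range of the right end. The left end travels at most
$$\lambda(h+3\lambda b\cdot2\kappa)=7b/\lambda^2<b/\lambda,$$
a contradiction.

Summing over the ticks, the left range has at most $3\lambda^{12}c^2$ positions. Each has load at most $\lambda^5c^3$. By (3), the right end travels at most
$$\lambda\,(\lambda^5c^3+3\lambda^{12}c^2\cdot2c)\le7\lambda^{13}c^3<\theta-2d.\qquad\square$$

*Proof of Proposition 1.* By Lemma 4, one end of some sweep travels more than $3T\theta$. It therefore crosses $T$ consecutive stretches that are assigned the periods $1,\dots,T$ in its direction of travel.

Let $a_j$ be the period of the move that enters the $j$th of these stretches, and let $a_{T+1}$ be the period of the move that leaves the last. This sequence is non-decreasing, with values in $[1,T]$. Let $j$ be the least index with $a_{j+1}\le j$. Then $a_j\ge j$, so $a_j=a_{j+1}=j$. Between these two moves, the end travels at least $\theta-2d$ inside the $j$th stretch during period $j$. This contradicts Lemma 6. □

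*Proof of Theorem 1.* Given $n$ and $m$, take $d=\lfloor\log_2n\rfloor-1$. Take the largest $\rho$ with $2^{d+\rho}\le\min(m,4^d/\lambda^{34})$, and the largest $c$ allowed in Proposition 1. The bound of that proposition is then $F(n,m)/\log^{O(1)}n$, and Lemma 2 makes it apply in all four cases. □

## 4. Schedules for Two Tokens

The proof above limits a program with about $mnc^3$ products to sweeps of length about $c^5$. We now attain this length on all paths at once.

Two tokens $X$ and $Y$ move on their own *tracks*. A track is a sequence of distinct vertices, with positions numbered from $0$. The *state* is the pair of positions, initially $(0,0)$.

An *$X$-step at $u$* allows $X$ to advance one position if $Y$ stands on the vertex $u$. A *$Y$-step* is symmetric. A *schedule* is a sequence of steps, and its *cost* is its length divided by $n$. The schedule is fixed before the tracks are known. Every move is optional and may be chosen with full knowledge of both tracks.

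An *$X$-round $(a,p)$* picks each vertex independently with probability $\min(p,1)$ and lists $a$ consecutive $X$-steps at each picked vertex. If $Y$ stands on a picked vertex, $X$ may advance any distance up to $a$. The expected cost is at most $ap$. The round *misses* a given set of $k$ vertices with probability at most $e^{-pk}$.

We put $\mu=100\ln n$.

**Lemma 7** *Consider at most $n$ independent trials. Suppose that each track of $k$ vertices fails each trial with probability at most $n^{-\beta}$, where $\beta\ge2$. With probability at least $1-1/n$, every such track fails fewer than $4k/\beta$ trials.*

*Proof.* With $B=\lceil4k/\beta\rceil$, the probability that some track fails $B$ trials is at most $n^kn^Bn^{-\beta B}\le n^{-k}$. □

### 4.1. One Fixed Track

**Lemma 8** *Let $b$ and $r$ be powers of two with $2\le r\le\min(b^2,n)$. There are an integer $\Delta\le6(r/b)^2$ and a random schedule $S(b,r)$ of expected cost $O(b\log^3n)$ with the following property. For each fixed $X$-track of $r$ vertices, with probability at least $1-n^{-40b^3/r}$, all states $(i,\Delta)$ with $r/2\le i<r$ are reachable for every $Y$-track with more than $\Delta$ vertices.*

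*Proof.* If $r\le b$, use an $X$-round $(r,1)$ and $\Delta=0$. Otherwise, for $t=1,2,4,\dots,r/b$, we build a schedule intended to have this property:

$(P_t)$ For every $Y$-track and every $i<tb$, some state $(i,j)$ with $j\le3t^2$ is reachable.

An $X$-round $(b,1)$ gives $(P_1)$. To pass from $t$ to $2t$, put $q=\mu b/t^2$ and append the following rounds:

- an initial $Y$-round $(11t^2,q)$;
- $4t$ *main* $X$-rounds $(2b,\mu/t)$, numbered $\sigma=1,\dots,4t$;
- just before main round $\sigma$, a $Y$-round $(2ft,q)$ for each power of two $f$ dividing $\sigma$.

By Lemma 7 and Markov's inequality, we can fix the main rounds so that they cost $O(\mu b)$ and each set of $t$ vertices is missed by fewer than $t$ of them. The $8t$ $Y$-rounds stay random. Their expected cost is $O(\mu b\log n)$.

Divide the first $2tb$ positions of the $X$-track into blocks of length $b$, numbered from $0$. The stage *fails* if at least $t$ pairs of a block and a $Y$-round are misses. These $16t^2$ events are independent and $t\le b$. So the stage fails with probability at most
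$$(16t^2)^te^{-qbt}\le n^{-98b^2/t}.$$

Assume $(P_t)$ and that the stage does not fail. Fix a $Y$-track and a target $i\in[tb,2tb)$. Divide the $Y$-positions in $[3t^2,11t^2)$ into blocks of length $t$, numbered $1,\dots,8t$. Fewer than $8t^2$ pairs of such a block and a main round are misses. Hence for some $z\in[0,4t)$ there are $\sigma_1<\dots<\sigma_{2t}$ such that main round $\sigma_k$ picks a vertex $y_k$ in block $z+\sigma_k$.

Let $R_0$ be the initial round, which is long enough to bring $Y$ to $y_1$. For $k\ge1$, let $f$ be the largest power of two not exceeding $\sigma_{k+1}-\sigma_k$. The interval $(\sigma_k,\sigma_{k+1}]$ contains a multiple of $f$. The corresponding $Y$-round $R_k$, of length $2ft$, is long enough to bring $Y$ from $y_k$ to $y_{k+1}$.

For each $o\in[0,t)$, consider the pairs consisting of $X$-block $o+k$ and round $R_k$. Different values of $o$ give disjoint sets of pairs, so some $o$ gives no miss.

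Use $(P_t)$ to put $X$ on a vertex of block $o$ picked by $R_0$. Then alternate: round $R_k$ moves $Y$ to $y_{k+1}$, and main round $\sigma_{k+1}$ moves $X$ to a vertex of block $o+k+1$ picked by $R_{k+1}$. On entering the block that contains $i$, move to $i$ instead and stop. At the end $j\le11t^2$, which proves $(P_{2t})$.

It remains to make the advance of $Y$ exact. Let $t=r/b$ and $\Delta=6t^2$. The schedule $S(b,r)$ consists of the schedule for $(P_t)$, a middle $Y$-round $(6t^2,\mu b/t^2)$, and a second schedule for $(P_t)$ in reverse order.

Suppose that the middle round picks a vertex at an $X$-position $i'<r/2$. The first part reaches $(i',j_1)$ with $j_1\le3t^2$. Read both tracks backwards from $(i,\Delta)$, padding the $X$-track in a fixed way. Routes are reversible, so $(P_t)$ for these tracks says that the last part leads to $(i,\Delta)$ from some $(i',j_2)$ with $j_2\ge3t^2$. The middle round moves $Y$ from $j_1$ to $j_2$.

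The middle round misses with probability at most $n^{-50b^2/t}$. Adding the failure probabilities of all stages, for the forward track and for each $i$, gives at most $n^{-40b^2/t}=n^{-40b^3/r}$. □

We write $S'(b,r)$ for this schedule with the roles of the tokens exchanged.

### 4.2. Arbitrary Tracks

Let $c\ge2^{13}$ be a power of two. Put $\ell=c^3$ and $L=c^5/2$, and assume $4L\le n$.

For a power of two $T\le c^2/2$, let $r=128T^2$. Then $40\ell^3/r\ge4r$. By Lemma 7, some outcome of $S'(\ell,r)$ of cost $O(\ell\log^3n)$ succeeds for all tracks. Call it the *alignment* for $T$. It moves $Y$ from any position $j\le48T^2$ to any chosen position in $[112T^2,128T^2)$. Meanwhile $X$ advances by a fixed amount $\Delta_T\le6(32c)^2\le\ell$.

**Lemma 9** *For each power of two $T\le c^2/2$ there is a schedule of cost $O(\ell\log^4n)$ such that, for all tracks with at least $2L$ vertices and every $i<T\ell$, some state $(i,j)$ with $j\le48T^2$ is reachable.*

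*Proof.* For $T=1$, use an $X$-round $(\ell,1)$. We pass from $T\le c^2/4$ to $2T$ at an added cost of $O(\ell\log^3n)$. Put $b=\ell/T$, so that $4T\le b^2$.

Append the alignment for $T$, then $8T$ independent *slots*, and finally an $X$-round $(\ell,1)$. Each slot has three parts.

1. A copy of $S'(b,4T)$. When it succeeds, it advances $Y$ by any amount in $[2T,4T)$, and $X$ by a fixed amount of at most $\ell$.
2. A *reserve*, made of an $X$-round $(b,1)$, a $Y$-round $(4T,\mu b/T)$ and another $X$-round $(b,1)$. It advances $Y$ by any amount up to $4T$ and $X$ by exactly $b$, unless its $Y$-round misses the $b$ positions starting at $X$.
3. A *main* $X$-round $(\ell,\mu/T)$.

A slot has expected cost $O(b\log^3n)$. The success of part 1 depends only on the $Y$-track, and that of the reserve only on the $X$-track. We will arrange that they never fail together.

By Lemma 7 and Markov's inequality, we can fix the slots, at cost $O(\ell\log^3n)$, so that the following hold for all tracks.

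- For any $T$ consecutive $Y$-positions, there are fewer than $b$ slots in which part 1 fails from one of them. Here $k=5T$ and $\beta=9b^3/T$.
- At any $X$-position, the reserve fails in fewer than $T/(25b)$ slots. Here $k=b$ and $\beta=100b^2/T$.
- Any $T$ consecutive $Y$-positions are missed by fewer than $T/25$ main rounds. Here $k=T$ and $\beta=100$.

Fix the tracks and a target $i\in[T\ell,2T\ell)$. By the second property, there are $4T$ slots in each of which the reserve fails at no more than $T\ell/(50b)$ of the $X$-positions below $2T\ell$. Number these slots $1,\dots,4T$ and ignore the others.

For $0\le y<8T$, let $B_y$ be the $T$ positions of the $Y$-track starting at $112T^2+3Ty$. Each $z\in[0,4T)$ defines a plan. The alignment puts $Y$ in $B_z$, and slot $k$ moves it from $B_{z+k-1}$ to $B_{z+k}$. Such a move has length between $2T$ and $4T$.

Call slot $k$ *blocked* if part 1 fails from some position of $B_{z+k-1}$. Call it *idle* if its main round misses $B_{z+k}$. On average over $z$, fewer than $2b$ slots are blocked and fewer than $2T/25$ are idle. Fix $z$ with at most $4b$ blocked slots and at most $2T$ idle slots.

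The plan moves $Y$ with the reserve in blocked slots and with part 1 in the others. In a slot that is not idle, $Y$ lands on a vertex picked by the main round, and $X$ then advances by $\ell$. Thus the plan advances $X$ in increments of at most $\ell$, totalling at least $2T\ell$. These increments do not depend on where $X$ starts.

By induction, $X$ can start at any $i_0<T\ell$. Choose $i_0$ uniformly. In a given blocked slot, $X$ is at a failing position below $2T\ell$ with probability at most $1/(50b)$. There are at most $4b$ blocked slots, so some $i_0$ avoids all these failures.

Follow the plan from this $i_0$ until its next increment would take $X$ beyond $i$. The final round then brings $X$ to $i$. The position of $Y$ is less than $136T^2\le48(2T)^2$. □

**Proposition 2** *There are an integer $h\le L$ and a schedule $W_c$ of cost $O(c^3\log^4n)$ such that, for all tracks with at least $4L$ vertices, every state in $[h,h+L)^2$ is reachable.*

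*Proof.* Take $T=c^2/2$. Lemma 9 followed by the alignment reaches $(i+\Delta_T,112T^2)$ for every $i<L$. Repeat this with the tokens exchanged, and put $h=\Delta_T+112T^2\le c^3+28c^4\le L$. □

## 5. Generic Algorithms

### 5.1. Simple Paths

We maintain a matrix $M$, initially the identity, in which $M(p,q)$ is a finite sum of weights of paths from $p$ to $q$. It *covers* a path if that path is one of the terms.

A *row update* at $u$ adds $M(u,y)\otimes w[e]$ to $M(u,z)$ for every edge $e=(y,z)$. A *column update* at $u$ adds $w[e]\otimes M(z,u)$ to $M(y,u)$ for every such edge. Each takes at most $2m$ operations.

To *execute* a schedule, read it backwards. Perform a column update at $u$ for each $X$-step at $u$, and a row update at $u$ for each $Y$-step at $u$.

**Lemma 10** *Let the tracks be a simple path $\pi$, read forwards for $X$ and backwards for $Y$. Suppose that a schedule reaches $(i,j)$, where $i+j$ is at most the length of $\pi$. If $M$ covers $\pi$ with its first $i$ and last $j$ edges removed, then it covers $\pi$ after the schedule is executed.*

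*Proof.* A move of $X$ removes the first edge of a subpath that ends at the vertex under $Y$. The column update at that vertex restores the edge. Moves of $Y$ are symmetric. Execution undoes the moves in reverse order, and no term is ever lost. □

**Proposition 3** *There is a program* Simple-Paths *without closure gates, of size $O(F(n,m)\log^5n)$, after which $M$ covers every simple path.*

*Proof.* Let $c$ be the least power of two that is at least $\max(2^{13},(n^2/m)^{1/13})$, and let $L=c^5/2$.

We first cover the simple paths of length at most $5L$. For $c'=c,c/2,\dots,2^{13}$ in turn, list 100 copies of $W_{c'}$. With $L'=c'^5/2$, each copy can shorten a path with at least $4L'$ edges by at least $2(L'-1)$. The path has fewer than $128L'$ edges before these copies, so it can be left with fewer than $4L'$ after them. At the end its length is bounded by a constant, and an $X$-round that picks all vertices removes the rest. Executing this schedule covers the path, by Lemma 10.

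Next, fix a set $\mathcal T$ of $O(n^3L^{-2}\log n)$ triples of vertices that meets $U_1\times U_2\times U_3$ whenever $|U_1|=|U_2|=|U_3|=L$. Such a set exists. If each triple is picked with probability $\min(1,4L^{-2}\ln n)$, some product is missed with probability at most $n^{3L}n^{-4L}$.

One *phase* adds $M(x,y)\otimes M(y,z)$ to $M(x,z)$ for every $(x,y,z)\in\mathcal T$, and then executes $W_c$.

Suppose that $M$ covers all simple paths of length at most $k$, where $k\ge5L$. Let $\pi$ be a simple path of length in $(k,3k/2]$. Let $U_1$ and $U_3$ be its vertices at distances in $[h,h+L)$ from its start and from its end. Let $U_2$ be $L$ vertices within distance $L/2$ of its midpoint.

Some triple of $\mathcal T$ lies in $U_1\times U_2\times U_3$, and the two subpaths that it joins have length at most $k$. Their concatenation becomes covered. By Proposition 2 and Lemma 10, the execution of $W_c$ then covers $\pi$.

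Hence $O(\log n)$ phases suffice. The total size is
$$O\big(mnc^3\log^5n+n^3c^{-10}\log^2n\big)=O(F(n,m)\log^5n).\qquad\square$$

### 5.2. Arbitrary Paths

Let $\mathbb K$ be closed, commutative and idempotent. As in the proof of Parikh's theorem [17], we separate a path into a short skeleton and a collection of cycles. Figure 1 gives the algorithm.

```
Generic-Sparse-Shortest-Distance (G)
1  M ← Simple-Paths(w)
2  for each vertex q
3      do D[q] ← ( ⊕ over edges e = (q,p) of w[e] ⊗ M(p,q) )*
4  for j ← 0 to ⌈log₂ n⌉
5      do w′[e] ← w[e] ⊗ D[q] for each edge e = (p,q)
6         M ← Simple-Paths(w′)
7         M(p,q) ← D[p] ⊗ M(p,q) for all p, q
8         D[q] ← ⊕ over p of M(q,p) ⊗ M(p,q), for all q
9  return M
```

Figure 1: All-pairs shortest distances over a commutative idempotent closed semiring

**Lemma 11** *At termination, $M(p,q)=\delta(p,q)$ for all $p$ and $q$.*

*Proof.* Each value of $M(p,q)$ is a sum of weights of paths from $p$ to $q$, and each value of $D[q]$ is a sum of weights of closed paths at $q$. So $M(p,q)\preceq\delta(p,q)$.

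Let $C_q$ be the value assigned in Line 3. It dominates $\overline1$ and every product of weights of simple cycles through $q$. For a path $\pi$, let $\hat w[\pi]$ be $w[\pi]$ multiplied by $C_q$ for each occurrence of a vertex $q$ in $\pi$.

Let $\Pi_j$ be the set of concatenations of at most $2^j$ simple paths. It is closed under taking subpaths. We prove two claims by induction on $j$:

- At the start of iteration $j$, $\hat w[\pi]\preceq D[q]$ for every closed path $\pi\in\Pi_j$ at $q$.
- After Line 7 of iteration $j$, $\hat w[\pi]\preceq M(p,q)$ for every $\pi\in\Pi_j$ from $p$ to $q$.

The first claim holds for $j=0$, since a closed path in $\Pi_0$ is empty.

To derive the second from the first, cut $\pi\in\Pi_j$ at its last visit to its first vertex, take the next edge, and repeat. This writes $\pi=\gamma_0e_1\gamma_1\cdots e_k\gamma_k$, where $e_1\cdots e_k$ is simple and each $\gamma_i\in\Pi_j$ is closed. Proposition 3 then gives the second claim.

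A closed path in $\Pi_{j+1}$ is a concatenation of two paths in $\Pi_j$. So Line 8 gives the first claim for $j+1$.

Now take any path $\pi$ from $p$ to $q$, and cut it at the first visit to each vertex. There are at most $n$ segments. The edges of each segment split into a simple path with the same endpoints and some simple cycles. The simple paths concatenate to a path $\pi'\in\Pi_{\lceil\log_2n\rceil}$ that visits every vertex of $\pi$. Each removed cycle therefore meets $\pi'$. By commutativity, $w[\pi]\preceq\hat w[\pi']\preceq M(p,q)$. Taking the least upper bound over $\pi$ completes the proof. □

### 5.3. Complexity

*Proof of Theorem 2.* The algorithm calls Simple-Paths $O(\log n)$ times and performs $O(n^2\log n)$ other operations. Lemma 11 gives the first claim. Over the tropical semiring without negative cycles, every finite shortest distance is attained by a simple path. One call to Simple-Paths then suffices. □

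## 6. Conclusion

Up to polylogarithmic factors, generic shortest-distance computation over commutative idempotent closed semirings costs $n^{19/13}m^{10/13}$ operations in the worst case, for one source or for all. The lower bound rules out a generic $O(mn)$ algorithm for closed semirings. It also rules out straight-line programs of that size over the real semiring.

The constants and logarithmic factors are large, and we make no claim that the algorithm is practical. Its correctness uses idempotence, and Lemma 11 uses commutativity. We have not determined the exponent without these assumptions, in particular over the real semiring. The lower bound does not cover programs with subtraction or division, nor $(\min,+)$ programs that need only be correct for non-negative weights.
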